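\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Proving high-dimensional consistency of the PC-algorithm with two
regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Kalisch and B\"uhlmann \cite{kb} that the
PC-algorithm recovers the skeleton of a sparse Gaussian directed acyclic graph
(DAG) whose number of nodes grows polynomially in the sample size. We give a
short, self-contained proof, with the same tests, significance level and rate,
for the whole range of parameters. It rests on one observation: the normalized
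error of a sample partial correlation lies between the Student statistics of
two regressions, one in each direction. No density of the sample correlation,
Taylor expansion or covariance perturbation bound is needed. The proof yields
explicit constants and does not require the partial correlations to stay away
from $\pm1$.
\end{abstract}

\section{Introduction}

A DAG describes which components of a random vector are conditionally
independent. The PC-algorithm of Spirtes, Glymour and Scheines \cite{sgs}
estimates its skeleton by testing such relations, with conditioning sets of
increasing size. Kalisch and B\"uhlmann \cite{kb} showed that for Gaussian data
and sparse graphs the estimate is consistent, even with far more nodes than
observations.

Most of the work in their proof goes into an exponential tail bound for a
single test statistic. They start from an estimate of Hotelling \cite{hotelling}
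for the non-null distribution of the sample correlation, and maximize the
resulting integrand over two variables. They pass to partial correlations by a
theorem of Fisher \cite{fisher24}, and then to the z-transform by a Taylor
expansion, whose random derivative needs a further tail bound. The same route is
taken for variable selection in \cite{bkm}.

Other approaches control a covariance or correlation matrix and then propagate
the error. Harris and Drton \cite{hd} do this with three matrix lemmas. Their
result covers Gaussian copulas, but it involves a minimal eigenvalue and needs
stronger sparseness when the degrees grow, so it does not contain the theorem of
\cite{kb}. Optimal sample sizes for a variant of the algorithm are known for
polytrees, where one conditions on at most one node \cite{wang}. Deviation
bounds for a single Gaussian sample correlation are also discussed in
\cite{salnikov} and \cite{zhao}.

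In this paper we reduce the non-null problem to the null distribution, without
any approximation. Let $\rho$ be a partial correlation and $r$ its estimate.
Regressing each of the two variables on the other and on the conditioning
variables gives the statistics
\[
\frac{r-\rho u}{\sqrt{1-r^2}}\qquad\mbox{and}\qquad
\frac{r-\rho/u}{\sqrt{1-r^2}},
\]
where $u>0$ is a ratio of residual lengths. Each has exactly a scaled Student
distribution, whatever the value of $\rho$. Since $1$ lies between $u$ and
$1/u$, the quantity $(r-\rho)/\sqrt{1-r^2}$ lies between the two statistics.
Nothing has to be known about $u$.

The ingredients are classical. Projecting out the conditioning variables is due
to Fisher \cite{fisher24}, as is the Student law of a regression coefficient
\cite{fisher22}. The decomposition behind one such regression also gives Ruben's
representation of $r$ \cite{ruben}. It is well known that $|r|$ is the geometric
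mean of the two slopes (see \cite{rn}), and Samiuddin \cite{samiuddin} used the
Student law as an approximation for a closely related statistic. Our
contribution is the bracketing argument and its use for a tail bound. We know of
no earlier occurrence, although so elementary a fact may have been noticed
before. The rest of the proof follows earlier work and is included in full: the
graph argument comes from \cite{sgs} and \cite{kb}, the union bound from
\cite{kb}, and the idea of moving the z-transform onto the threshold from
\cite[Appendix A]{hd}.

\section{Skeletons and the PC-algorithm}

\subsection{Definitions and notation}

Let $G$ be a DAG on $V=\{1,\ldots,p\}$. Its skeleton $G_{skel}$ is obtained by
forgetting the directions of the edges. We write $pa(i)$ for the parents of $i$
in $G$, $adj(C,i)$ for the neighbors of $i$ in a graph $C$, and
$q=\max_i|adj(G_{skel},i)|$. A \emph{triple} $(i,j,\bk)$ consists of distinct
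nodes $i,j$ and a set $\bk\subseteq V\setminus\{i,j\}$.

An interior node of a path is a collider if both of its edges on the path point
into it. The set $\bk$ blocks the path if it contains an interior node which is
not a collider, or if there is a collider such that neither it nor any of its
descendants is in $\bk$. If every path between $i$ and $j$ is blocked, $\bk$
d-separates $i$ and $j$. The distribution of
$\bX=(\bX^{(1)},\ldots,\bX^{(p)})$ is faithful to $G$ if, for every triple,
d-separation is equivalent to independence of $\bX^{(i)}$ and $\bX^{(j)}$ given
$\bX^{(\bk)}=(\bX^{(h)})_{h\in\bk}$.

\subsection{The algorithm}

\subsubsection{Population version}

Fix $m\in\{0,1,\ldots\}\cup\{\infty\}$, and suppose that questions about
conditional independence are answered without error.

\begin{center}
\textbf{The PC$_{pop}(m)$-algorithm}
\end{center}
\begin{enumerate}
\item Let $C$ be the complete graph on $V$, and let $\ell=0$.
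\item Call $(i,j,\bk)$ eligible if $j\in adj(C,i)$,
$\bk\subseteq adj(C,i)\setminus\{j\}$ and $|\bk|=\ell$. While an untested
eligible triple exists, test one, and remove the edge $i-j$ from $C$ if
$\bX^{(i)}$ and $\bX^{(j)}$ are independent given $\bX^{(\bk)}$.
\item Return $C$ if $\ell=m$ or if
\begin{equation}\label{stop}
|adj(C,i)\setminus\{j\}|\le\ell\quad
\mbox{for all ordered pairs $i,j$ adjacent in $C$}.
\end{equation}
Otherwise go back to step 2 with $\ell+1$ in place of $\ell$.
\end{enumerate}
Triples are selected by an arbitrary fixed rule, which is also used in the
sample version. We denote by $m_{reach}$ the last level $\ell$ of
PC$_{pop}(\infty)$. The following fact is known from \cite{sgs} and \cite{kb}.

\begin{Proposition}\label{prop}
Suppose that the distribution of $\bX$ is faithful to $G$. Then
$m_{reach}\in\{q-1,q\}$, and PC$_{pop}(m)$ returns $G_{skel}$ for every
$m\ge m_{reach}$.
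\end{Proposition}

We include a proof in section \ref{sec.proofs}.

\subsubsection{Sample version}

Now let $\bX$ be Gaussian with non-singular covariance matrix. The partial
correlation $\rho_{i,j|\bk}\in(-1,1)$ is the correlation of $\bX^{(i)}$ and
$\bX^{(j)}$ in their conditional distribution given $\bX^{(\bk)}$. That
distribution is Gaussian, so conditional independence means $\rho_{i,j|\bk}=0$.

From $n$ independent observations, regress the variables $i$ and $j$ on a
constant and the variables in $\bk$. The sample partial correlation
$\hat\rho_{i,j|\bk}$ is the cosine of the angle between the two residual
vectors. The PC$(m)$-algorithm with significance level $\alpha$ is the procedure
above, with independence declared in step 2 exactly when
\begin{equation}\label{test}
\sqrt{n-|\bk|-3}\;\bigl|\tanh^{-1}(\hat\rho_{i,j|\bk})\bigr|
\le\Phi^{-1}(1-\alpha/2).
\end{equation}
Here $\tanh^{-1}$ is Fisher's z-transform and $\Phi$ is the standard normal
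distribution function. Any convention may be used for $|\bk|>n-3$. We write
$\hat G_{skel}(\alpha,m)$ for the output. The PC-algorithm itself is
PC$(\infty)$, and $\hat m_{reach}$ is its last level.

\section{Consistency in high dimensions}

The data are $n$ i.i.d.\ observations from a distribution $P_n$ on $\R^{p_n}$.
The DAG $G_n$, and with it all quantities defined above, may depend on $n$. We
work under the following conditions.
\begin{enumerate}
\item[(A1)] $P_n$ is a non-singular Gaussian distribution, faithful to $G_n$.
\item[(A2)] $p_n=O(n^a)$, where $0\le a<\infty$.
\item[(A3)] $q_n=O(n^{1-b})$, where $0<b\le1$.
\item[(A4)] Every non-zero partial correlation of $P_n$ has absolute value at
least $c_n\in(0,1]$, where $c_n^{-1}=O(n^d)$ and $0<d<b/2$.
\end{enumerate}
These are the conditions of \cite{kb}, except that their bound
$|\rho_{i,j|\bk}|\le M<1$ has been weakened to non-singularity. (In a minimal
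affinely dependent set of non-constant variables, any two have partial
correlation $\pm1$ given the others.)

\begin{Theo}\label{main}
Under (A1)--(A4), put $\alpha_n=2(1-\Phi(n^{1/2}c_n/2))$. Let $S_n$ be the event
that
\[
\hat G_{skel,n}(\alpha_n,m)=G_{skel,n}\ \mbox{ for all }\
m_{reach,n}\le m\le\infty,
\quad\mbox{and}\quad\hat m_{reach,n}=m_{reach,n}.
\]
Whenever $n\ge3(q_n+3)$,
\begin{equation}\label{finite}
\PP[S_n]\ge1-2\,p_n^{\,q_n+2}\exp(-nc_n^2/30).
\end{equation}
Moreover, $\alpha_n\to0$, and there is a constant $0<K<\infty$ such that
\[
\PP[S_n]=1-O(\exp(-Kn^{1-2d}))\to1\qquad(n\to\infty).
\]
\end{Theo}

The proof is in section \ref{sec.proofs}. Taking $m=m_n$ gives the main result,
Theorem 1, of \cite{kb}, without its restriction $m_n=O(n^{1-b})$. The statement
about $\hat m_{reach,n}$ is their Theorem 2, and the case $m=\infty$ is their
corollary on the PC-algorithm.

\medskip\noindent
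\textbf{Remark 1.} The bound (\ref{finite}) uses none of the growth rates, and
it needs the lower bound $c_n$ only for $|\bk|\le q_n$. As in \cite{kb}, the
level $\alpha_n$ depends on the unknown $c_n$.

\section{Conclusions}

The consistency theorem follows from a graph argument, a union bound and one
tail inequality, Lemma \ref{lem} below. This lemma replaces Lemmas 1--3 of
\cite{kb}, the corollary between them, and the results quoted there from
\cite{hotelling} and \cite{fisher24}. It uses only Gaussian conditioning,
rotation invariance and two one-dimensional Gaussian integrals.

One could also obtain a tail bound of the same order from Ruben's representation
\cite{ruben}, or from the $2\times2$ covariance matrix of the residuals. The
direct way to do so is to show that three random quantities concentrate, and
then to carry their errors through a quotient. The second regression makes both
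steps unnecessary. It does rely on normality, and so it does not replace the
analysis of \cite{hd} for rank correlations.

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Proposition \ref{prop}}

All runs with $m\ge m_{reach}$ are identical, so take $m=\infty$. A path with
one edge cannot be blocked. By faithfulness, $C$ therefore contains $G_{skel}$
at all times.

Let $i,j$ be non-adjacent in $G$. By acyclicity we may assume that $j$ is not a
descendant of $i$. Then $pa(i)$ d-separates $i$ and $j$. Indeed, a path which
leaves $i$ through a parent is blocked at that parent. A path which leaves
through a child cannot be directed all the way to $j$. Its first collider is a
descendant of $i$, so neither this collider nor any of its descendants is in
$pa(i)$.

As long as the edge $i-j$ is present, $pa(i)\subseteq adj(C,i)\setminus\{j\}$,
so the edge cannot survive level $|pa(i)|$. Hence, if it is present at the end
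of level $\ell$,
\[
\ell<|pa(i)|\le\min\{q,\ |adj(C,i)\setminus\{j\}|\}.
\]
It follows that $C=G_{skel}$ at the end of level $\ell$ whenever (\ref{stop})
holds or $\ell=q$. For $C=G_{skel}$, condition (\ref{stop}) says that
$\ell\ge q-1$. Thus the algorithm stops at level $q-1$ or $q$ and returns
$G_{skel}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Analysis of one partial correlation}

\begin{Lemma}\label{lem}
Consider $n$ i.i.d.\ observations from a non-singular Gaussian distribution, and
a triple $(i,j,\bk)$ with $\nu=n-|\bk|-2\ge1$. For every $\gamma>0$,
\[
\PP\bigl[|\hat\rho_{i,j|\bk}-\rho_{i,j|\bk}|\ge\gamma\bigr]
\le2(1+\gamma^2)^{-\nu/2}.
\]
\end{Lemma}
Proof: Write $\rho=\rho_{i,j|\bk}$ and $r=\hat\rho_{i,j|\bk}$. Neither changes
if we rescale $\bX^{(i)}$ and $\bX^{(j)}$ to have conditional variance $1$ given
$\bX^{(\bk)}$, and we do so.

Condition on the observations of $\bX^{(\bk)}$. Let $H\subseteq\R^n$ be the
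orthogonal complement of the constant vector and the data columns in $\bk$; its
dimension is $\nu+1$ almost surely. The residual vectors $x$ and $y$ are the
projections of columns $i$ and $j$ onto $H$. The conditional means are affine in
$\bX^{(\bk)}$, so the projection removes them. In orthonormal coordinates on
$H$, the pair $(x,y)$ is therefore centered Gaussian with
\[
\Cov(x)=\Cov(y)=I_{\nu+1},\qquad\Cov(x,y)=\rho I_{\nu+1},
\]
and $r=\langle x,y\rangle/(\|x\|\|y\|)$.

The vector $y-\rho x$ is uncorrelated with $x$, hence independent of it, and has
law $\mathcal{N}(0,(1-\rho^2)I_{\nu+1})$. Divide its coordinate in the direction
of $x$ by the length of its component perpendicular to $x$. By rotation
invariance, this ratio $T_1$ has the law of $\xi/\sqrt W$, where
$\xi\sim\mathcal{N}(0,1)$ and $W\sim\chi^2_\nu$ are independent. The ratio $T_2$
obtained by exchanging $x$ and $y$ has the same law. For $T_1$ the coordinate is
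$r\|y\|-\rho\|x\|$, and the perpendicular component is that of $y$, of length
$\|y\|\sqrt{1-r^2}$. With $u=\|x\|/\|y\|$ we get
\[
T_1=\frac{r-\rho u}{\sqrt{1-r^2}},\qquad
T_2=\frac{r-\rho/u}{\sqrt{1-r^2}}.
\]
Since $1$ lies between $u$ and $1/u$,
\begin{equation}\label{bracket}
|r-\rho|\le\max\{|r-\rho u|,\,|r-\rho/u|\}\le\max\{|T_1|,|T_2|\}.
\end{equation}

The standard normal density satisfies $\varphi(s+v)\le e^{-s^2/2}\varphi(v)$ for
$s,v\ge0$, and integrating over $v$ gives $\PP[|\xi|\ge s]\le e^{-s^2/2}$. By
(\ref{bracket}) and conditioning on $W$,
\[
\PP[|r-\rho|\ge\gamma]\le2\,\PP\bigl[|\xi|\ge\gamma\sqrt W\,\bigr]
\le2\,\EE\bigl[e^{-\gamma^2W/2}\bigr]=2(1+\gamma^2)^{-\nu/2}.
\]
The bound does not depend on the observations of $\bX^{(\bk)}$, so it also holds
unconditionally.\hfill$\Box$

\subsubsection{Analysis of the sample algorithm}

We drop the index $n$ from $p,q,c$ and assume $n\ge3(q+3)$. Then
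$n-|\bk|-3\ge2n/3$ for $|\bk|\le q$. Let $A$ be the event that
\[
|\hat\rho_{i,j|\bk}-\rho_{i,j|\bk}|<c/3\quad
\mbox{for all triples with }|\bk|\le q.
\]
There are at most $p^{q+2}$ such triples, since $\bk$ can be listed as a
$q$-tuple padded with copies of $i$. As $c\le1$, we have
$\log(1+c^2/9)\ge c^2/(9+c^2)\ge c^2/10$, and Lemma \ref{lem} gives
\[
1-\PP[A]\le2p^{q+2}(1+c^2/9)^{-n/3}\le2p^{q+2}\exp(-nc^2/30).
\]

For $\alpha=\alpha_n$ and $|\bk|\le q$, the rule (\ref{test}) declares
independence exactly when
\[
|\hat\rho_{i,j|\bk}|\le\tanh t,\qquad\mbox{where}\quad
t=\frac c2\sqrt{\frac{n}{n-|\bk|-3}}\in\Bigl[\frac c2,\frac{2c}3\Bigr].
\]
Because $2t/3\le\tanh t\le t$ on $[0,1]$, this threshold lies in $[c/3,2c/3]$.
On $A$, the estimate of a zero partial correlation has absolute value below
$c/3$, and by (A4) the estimate of a non-zero one has absolute value above
$2c/3$. So every test with $|\bk|\le q$ is answered correctly.

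By Proposition \ref{prop}, the population algorithm performs only such tests,
for any $m$. By induction over the tests, on $A$ the sample algorithm selects
the same triples, removes the same edges and stops at the same level.
Proposition \ref{prop} now shows that $A\subseteq S_n$, which proves
(\ref{finite}).

Finally, (A3) gives $n\ge3(q_n+3)$ for large $n$. By (A4) there is $\kappa>0$
with $nc_n^2\ge\kappa n^{1-2d}\to\infty$, so $\alpha_n\to0$. By (A2), (A3) and
$2d<b$,
\[
(q_n+2)\log p_n=O(n^{1-b}\log n)=o(n^{1-2d}).
\]
Hence (\ref{finite}) yields the stated rate with $K=\kappa/60$.\hfill$\Box$

\end{document}
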